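# The Sharp Asymptotic Constant for Polynomial Optimization on Meshes of Semialgebraic Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many points of a compact set $K$ are needed to find the extremal values of every polynomial of degree $n$, up to a fraction $\varepsilon$ of its range? For semialgebraic sets of pure dimension two, planar or curved, we prove that the least number is asymptotic to $\gamma_KN_n/\varepsilon$ as $n\to\infty$ and $\varepsilon\to0$. Here $N_n$ is the dimension of the polynomial space and $0.949<\gamma_K\le 2\pi/\sqrt{27}=1.209\ldots$. The upper constant is sharp. It is attained by the sphere, the disk and the triangle, but not by a proper spherical cap, the torus or the square. The proof rests on a sharp inequality for covering the plane by a whole family of ellipses at once.

**Keywords:** polynomial meshes; polynomial optimization; lower bounds; hexagonal covering.

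**2010 AMS subject classification:** 41A17, 52C15, 65K05, 90C26

## 1 Introduction

This paper determines how far the cost of the discrete optimization method of Vianello [1] can be lowered, when the mesh may be chosen freely. We first fix the terminology.

Throughout, $K\subset\mathbb R^d$ is a compact semialgebraic set of pure dimension $\beta\ge1$, that is, each of its nonempty relatively open subsets has dimension $\beta$. This covers the sections of disk, sphere, ball and torus listed in [1]. No convexity or smoothness is assumed.

Let $\mathbb P_n$ be the real polynomials of total degree at most $n$, and $N_n$ the dimension of their restrictions to $K$. If the Zariski closure $X\subset\mathbb C^d$ of $K$ has degree $\kappa$, then $N_n\sim\kappa n^\beta/\beta!$. For regions of the plane, the sphere and the torus, $\kappa=1,2,4$ respectively.

For $n\ge1$ and $0<\varepsilon<1/2$, let $M(n,\varepsilon)$ be the least cardinality of a set $A\subset K$ such that

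$$\max_Kp-\max_Ap\le\varepsilon\,\big(\max_Kp-\min_Kp\big),\qquad\forall p\in\mathbb P_n.\tag{1}$$

Minima are covered by passing to $-p$. Let $M^*(n,\varepsilon)$ be the least cardinality of a set $A\subset K$ such that

$$\|p\|_K\le c\,\|p\|_A,\qquad c=(1-2\varepsilon)^{-1},\qquad\forall p\in\mathbb P_n,\tag{2}$$

in the uniform norms. Since (1) implies (2), we have $M^*\le M$.

Sequences of sets satisfying (2), with fixed $c$ and polynomially growing cardinality, are the polynomial meshes of Calvi and Levenberg [2]. They are called optimal when they have $\mathcal O(N_n)$ points. Optimal meshes are known, for example, on all convex bodies [3] and on many sections of sphere and torus [4].

Our concern is the constant in front of $N_n$. The main result (Proposition 3) states that, for $\beta=2$,

$$M(n,\varepsilon)\sim M^*(n,\varepsilon)\sim\gamma_K\frac{N_n}{\varepsilon},\qquad\frac{\pi^2}{2\sqrt{27}}\le\gamma_K\le\frac{2\pi}{\sqrt{27}},\tag{3}$$

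as $n\to\infty$ and $\varepsilon\to0$, at arbitrary relative rates. Thus, per degree of freedom, no such surface is asymptotically harder than the sphere, and none is easier by more than the factor $\pi/4$.

## 2 Optimization on Minimal Meshes

In [1], property (1) is obtained from an optimal mesh with $\mathcal O((n/\varepsilon)^\beta)$ points, and numerical tests lead the author to ask for sharper bounds. The order $(n/\sqrt\varepsilon)^\beta$ was then reached on boxes and smooth convex bodies through the Dubiner distance [5,6]. In [7] the count is about $2n^2/\varepsilon$ points on the entire sphere and $6.5\,n^2/\varepsilon$ on the entire torus. These are upper bounds for particular meshes.

Covering densities also govern the best approximation of smooth convex bodies by polytopes [8,9], from which we borrow the idea of localization. Here, however, the local problem involves many ellipses at each point, one for each Hessian that a polynomial can have at a maximum. We treat this problem first.

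### 2.1 Covering by Many Ellipses at Once

Let $G\subset\mathbb R^\beta$ be an origin-symmetric convex body with volume $|G|$ and support function $H$. Let $\mathcal Q(G)$ be the compact convex set of quadratic forms $Q$ with $0\le Q\le H^2$. We identify forms with symmetric matrices. A positive definite $Q$ belongs to $\mathcal Q(G)$ exactly when the ellipsoid $E_Q$ with support function $\sqrt Q$ lies in $G$.

We call a finite union $\Lambda$ of translates of a lattice a *$G$-covering* if

$$\min_{a\in\Lambda}Q(a-z)\le1\quad\text{for all }z\in\mathbb R^\beta\text{ and all positive definite }Q\in\mathcal Q(G).$$

Let $\Delta(G)$ be the infimum of the number of points per unit volume of a $G$-covering, and set

$$\gamma(G)=\pi^\beta\,\Delta(G)/|G|.$$

The function $\Delta$ increases with $G$, and $\Delta(TG)=|\det T|\,\Delta(G)$ for invertible linear $T$. Hence $\Delta$ is continuous and $\gamma$ is a linear invariant. By John's theorem [10], $\gamma$ lies between two positive constants depending only on $\beta$. For $\beta=1$ it equals $\pi/4$.

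Kershner's theorem [11] says that the thinnest covering of the plane by unit disks has $2/\sqrt{27}$ centers per unit area. So $\gamma=2\pi/\sqrt{27}$ for every ellipse.

For a positive semidefinite planar form $Q$ with eigenvalues $\tau(1\pm s)$, $0\le s\le1$, put

$$F(Q)=\tau\,\Psi(s),\qquad\Psi(s)=\begin{cases}1+\dfrac{s^2}{4(1-s)},&s\le1/2,\\[2mm] 9/8,&s\ge1/2.\end{cases}$$

The function $\Psi$ is continuous and nondecreasing.

**Lemma 1.** Let $Q$ be positive definite and $z\in\mathbb R^\beta$.

(a) If $\beta\in\{2,3\}$ and $\Lambda$ is a lattice whose shortest nonzero dual vector has length $\lambda$, then $\min_{a\in\Lambda}Q(a-z)\le\operatorname{tr}Q/(4\lambda^2)$.

(b) If $\beta=2$ and $\Lambda$ is a hexagonal lattice with edge $\sqrt3$, then $\min_{a\in\Lambda}Q(a-z)\le F(Q)$.

**Proof.** (a) In dimensions 2 and 3, every lattice has an obtuse superbase with respect to $Q$ (Selling reduction, cf. [12]). This is a basis $v_1,\dots,v_\beta$, together with $v_0=-v_1-\dots-v_\beta$, such that $\rho_{ik}=-Q(v_i,v_k)\ge0$ for $i\ne k$. Then

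$$Q\Big(\sum y_iv_i\Big)=\sum_{i<k}\rho_{ik}(y_i-y_k)^2.$$

Each functional $y_i-y_k$ is a nonzero dual vector, so $\operatorname{tr}Q\ge\lambda^2\sum_{i<k}\rho_{ik}$.

Write $z=\sum z_iv_i$ and take $a=\sum\lfloor z_i+U\rfloor v_i$, with $U$ uniform in $[0,1)$. The variable $\lfloor z_i+U\rfloor-\lfloor z_k+U\rfloor$ has mean $z_i-z_k$ and takes at most two consecutive values. Its variance is therefore at most $1/4$, and the mean of $Q(a-z)$ is at most $\frac14\sum_{i<k}\rho_{ik}$.

(b) Here $\lambda=2/3$, so (a) gives the bound $9\tau/8$.

For the other bound, let $z$ have barycentric coordinates $b_i\ge0$ in an equilateral lattice triangle with edge $\sqrt3$ and vertices $a_i$. Let $o$ and $R$ be the circumcenter and circumradius in the metric $Q$. Then

$$\sum b_iQ(a_i-z)\le\sum b_iQ(a_i-o)=R^2.$$

In that metric the squared sides are $3\tau(1+s\cos(\psi+2\pi i/3))$ for some $\psi$, and the squared area is $\frac{27}{16}\tau^2(1-s^2)$. The circumradius formula gives

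$$R^2=\tau\,\frac{1-\frac34s^2+\frac14s^3\cos3\psi}{1-s^2}\le\tau\Big(1+\frac{s^2}{4(1-s)}\Big).\qquad\square$$

**Proposition 1.** For every planar symmetric convex body $G$,

$$\frac{\pi^2}{2\sqrt{27}}\le\gamma(G)\le\frac{2\pi}{\sqrt{27}},$$

with equality on the right if and only if $G$ is an ellipse. For a parallelogram, $\gamma(G)\le\sqrt3\,\pi^2/16$. For every symmetric convex body in $\mathbb R^3$, $1.32<\gamma(G)<3.40$.

**Proof.** For the sharp bound we use a variational argument in the manner of John [10], with $F$ in place of the volume.

*Choice of position.* The quantity $\max_{\mathcal Q(TG)}F$ is continuous in $T\in SL_2(\mathbb R)$ and tends to infinity with $\|T\|$. After a linear map and a dilation, we may assume that its minimum is attained at $T=I$ and equals $1$. By Lemma 1(b), $\Delta(G)\le2/\sqrt{27}$. It remains to show that $|G|\ge\pi$, with equality only for the unit disk.

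Call $Q\in\mathcal Q(G)$ *active* if $F(Q)=1$. We claim that $0$ lies in the convex hull of the traceless parts $Q-\tau I$ of the active forms.

Otherwise there is a traceless symmetric $B$ with $\operatorname{tr}(BQ)\le-1$ on a neighborhood of the compact active set. For small $t>0$, the map $Q\mapsto e^{tB}Qe^{tB}$ preserves $\det Q$ and strictly decreases $\tau$ on this neighborhood. Since $s^2=1-\det Q/\tau^2$, it strictly decreases $F$ there. On the rest of $\mathcal Q(G)$, the value of $F$ stays below $1$. This contradicts minimality.

So a convex combination of finitely many active forms $Q_k$ is a multiple of $I$. Active forms have $\tau\ge8/9$, whence $\frac89I\in\mathcal Q(G)$.

If some $Q_k$ has $s=0$, then $Q_k=I$, so $G$ contains the unit disk and we are done. If some $Q_k$ has $s>1/2$, then it has $\tau=8/9$. We replace it by the convex combination with $\frac89I$ that has $s=1/2$, which is active and has the same axes. We may thus assume $0<s\le1/2$ for all $Q_k$.

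*Area estimate.* The traceless part of $Q_k$ points in the direction $2\alpha_k$, where $\alpha_k$ is the angle of the major axis of $E_{Q_k}$. These directions lie in no open half-plane. Hence the major axes cut the plane into sectors of opening at most $\pi/2$. Bisect these sectors. Each resulting sector has opening $\alpha\le\pi/4$ and is bounded on one side by the major axis of some $E_{Q_k}\subset G$.

Let $a>b$ be the semiaxes of this ellipse, so that $a^2,b^2=(1\pm s)/\Psi(s)$. Its area between the polar angles $0$ and $\pi/4$, measured from the major axis, is $\frac12ab\arctan(a/b)$. Its radial function decreases on this range. So $G$ meets the sector in area at least

$$\frac{4\alpha}{\pi}\cdot\frac{ab}{2}\arctan\frac ab=\frac\alpha2\cdot\frac{\sqrt{1-s^2}\,\big(1+\frac2\pi\arcsin s\big)}{\Psi(s)}.$$

On $[0,1/2]$ the last numerator is concave, because $\sqrt{1-s^2}$ and $\sqrt{1-s^2}\arcsin s$ are, while $\Psi$ is convex. The two agree at $0$, and at $1/2$ their values are $2/\sqrt3>9/8$. The last quotient therefore exceeds $1$ on $(0,1/2]$. Summing over the sectors gives $|G|>\pi$.

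*The other bounds.* Now place $G$ so that its inscribed ellipsoid of maximal volume is the unit ball. Then $|G|\le2^\beta$, by Ball's volume ratio theorem [13]. Also $\Delta(G)$ is at least its value for the unit ball. For $\beta=2$ this value is $2/\sqrt{27}$. For $\beta=3$ it is at least $1.43/(4\pi/3)$, since coverings of space by equal balls have density at least $1.43$ [14]. This gives both lower bounds.

For $Q\in\mathcal Q(G)$, maximality gives $\det((1-t)I+tQ)\le1$ for $0\le t\le1$, and so $\operatorname{tr}Q\le\beta$. In the plane, Lemma 1(b) then gives $\Delta(G)\le\frac98\cdot\frac2{\sqrt{27}}$, and a parallelogram has $|G|=4$.

In space, apply Lemma 1(a) to the dual of the face-centered cubic lattice with $\lambda^2=3/4$. It has $\lambda^3/\sqrt2$ points per unit volume. As $|G|\ge4\pi/3$, we get $\gamma(G)\le9\sqrt6\,\pi^2/64<3.40$. $\square$

### 2.2 Polynomials at the Scale $1/n$

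We now attach a convex body $G_x$ to almost every point of $K$, and compute the total volume of these bodies. For convex $K$ the volume formula goes back to [15,16]. For centrally symmetric convex bodies, Huang [17] identifies the rescaled polynomials with a Paley–Wiener space, using products of Chebyshev polynomials. Lemmas 4 and 5 follow that pattern. In our setting there is no formula for the extremal function, and we use tangent vector fields instead.

We need three standard facts. Below, $C$ denotes constants independent of $n$ and $p$.

**(i)** The singular locus of $X$ and the boundary of $K$ relative to $X\cap\mathbb R^d$ have dimension less than $\beta$, cf. [18]. Hence there is a real polynomial $g$ such that $\Omega=K\cap\{g\ne0\}$ has the following properties. The set $K\setminus\Omega$ has dimension less than $\beta$, and near each point of $\Omega$ the variety $X$ is nonsingular and $K$ coincides with $X\cap\mathbb R^d$. We work in analytic charts of $\Omega$ and identify points with their coordinates.

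**(ii)** By Sadullaev's theorem [19], the extremal function of a nonpluripolar compact subset of an irreducible algebraic variety is locally bounded on that variety. Every component of $X$ contains an open piece of $\Omega$, which is nonpluripolar in it. So $|p|\le e^{Cn}\|p\|_K$ on any fixed bounded subset of $X$, for $p\in\mathbb P_n$.

**(iii)** By Hironaka's uniformization theorem [20, Theorem 0.1], $K=\sigma(Y)$ for a compact analytic $\beta$-manifold $Y$ without boundary and an analytic map $\sigma$. We discard the components on which $\sigma$ has rank less than $\beta$ everywhere. By purity of dimension, the image is still $K$.

The critical set of $\sigma$ is now a closed null set. Let $\mu$ be the image under $\sigma$ of a Riemannian volume on $Y$. It is absolutely continuous with respect to $\beta$-dimensional measure. In charts, it has a positive continuous density $w$ on the set $\Omega'\subset\Omega$ of regular values, which is open and of full measure.

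We also need vector fields. Given $x\in\Omega$, choose $d-\beta$ real polynomials vanishing on $X$ that have a maximal Jacobian minor $J$ nonzero at $x$ (take $J=1$ if $\beta=d$). The remaining variables $t_1,\dots,t_\beta$ are local coordinates. By Cramer's rule, the fields $W_i=gJ^2\,\partial/\partial t_i$ are polynomial, and they span the tangent space at $x$. At each point of $K$, either they all vanish, or $K$ is locally a manifold to which they are tangent. So the flow $\Phi_t$ of any $W=\sum v_iW_i$ preserves $K$.

The next lemma is a tangential Bernstein inequality of a familiar kind, cf. [21,22].

**Lemma 2.** Let $p\in\mathbb P_n$ and $\|p\|_K\le1$. The derivatives of order $k$ of $p\circ\sigma$ are $\mathcal O(n^k)$, uniformly on $Y$. The same holds for $p$, locally uniformly in charts of $\Omega$. Moreover $\|Wp\|_K\le Cn$, uniformly for $|v|\le1$.

**Proof.** Consider $p$ along a coordinate line of $Y$ or $\Omega$, or along a trajectory of $W$ in $K$. These curves extend holomorphically to a disk $|\zeta|\le r$ of uniform radius, with values in a bounded part of $X$. The resulting function is bounded by $e^{Cn}$ on the disk and by $1$ on its real diameter. By the two-constants theorem, it is bounded by $e^{Cn|\operatorname{Im}\zeta|}$ for $|\zeta|\le r/2$. Apply Cauchy's estimates on $|\zeta|=r/(2n)$. $\square$

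For $x\in\Omega$ define

$$G_x=\overline{\operatorname{conv}}\,\{dp(x)/n:\ n\ge1,\ p\in\mathbb P_n,\ \|p\|_K\le1\}.$$

This symmetric convex set is bounded by Lemma 2, and linear polynomials show that it has interior. Its support function $H_x$ is the best constant in the inequality $|\partial_vp(x)|\le nH_x(v)\|p\|_K$; cf. the Markov and Dubiner pseudometrics of [23]. The measures $|G_x|\,dx$ and $\Delta(G_x)\,dx$ do not depend on the chart.

**Lemma 3.** The body $G_x$ depends continuously on $x\in\Omega$.

**Proof.** For fixed $u$, the function $H_x(u)$ is lower semicontinuous, being a supremum of continuous functions.

For upper semicontinuity, fix $x$ and $\delta>0$, and let $b\ge1$ bound the degrees of the $W_i$. Let $|v|=1$, $p\in\mathbb P_n$ and $\|p\|_K\le1$. Then $\deg W^kp\le n+bk$ and $\|W^kp\|_K\le C^k(n+bk)^k$. Consider the expansion on $K$

$$p\circ\Phi_t=\sum_{k\ge0}\frac{t^k}{k!}W^kp.$$

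For $|t|\le t(\delta)$, each term with $k>\delta n$ has norm at most $(|t|Ce(b+1/\delta))^k\le2^{-k}$. The sum of the other terms thus has norm at most $1+2^{1-\delta n}$, and its degree is at most $(1+b\delta)n$. Lemma 2 allows termwise differentiation, and the definition of $H_x$ gives

$$|\partial_u(p\circ\Phi_t)(x)|\le(1+2b\delta)\,nH_x(u),\qquad n\ge n(\delta).$$

Every $y$ near $x$ equals $\Phi_t(x)$ for some $v$ and $t$, with $t\to0$ and $d\Phi_t(x)\to I$ as $y\to x$. The degrees below $n(\delta)$ contribute a continuous function to the supremum defining $H_y(u)$. Hence $\limsup_{y\to x}H_y(u)\le(1+2b\delta)H_x(u)$. $\square$

Let $x_j\to x\in\Omega$ and $n_j\to\infty$. Let $p_j$ be polynomials of degree $\mathcal O(n_j)$, uniformly bounded on $K$. We say that they have *blow-up* $f$ if

$$\tilde p_j(z):=p_j(x_j+z/n_j)\to f(z)$$

locally uniformly in $\mathbb R^\beta$. By Lemma 2, a blow-up exists along a subsequence, and all derivatives then converge locally uniformly. The *spectrum* of $f$ is the support of its Fourier transform.

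**Lemma 4.** (a) A blow-up $f$ of polynomials $p_j\in\mathbb P_{n_j}$ satisfies $\|\partial_v^kf\|_\infty\le H_x(v)^k\|f\|_\infty$ for all $v$ and $k$. Its spectrum lies in $G_x$.

(b) Let $f$ be a real Schwartz function with spectrum in the interior of $G_x$. Set $f_j(y)=f(n_j(y-x_j))$ on a fixed small coordinate ball about $x$, and $f_j=0$ on the rest of $K$. Then there are $p_j\in\mathbb P_{n_j}$ with $\|p_j-f_j\|_K\to0$. If $x\in\Omega'$, we may also require $n_j^\beta\int|p_j-f_j|^2d\mu\to0$.

**Proof.** We use a Fejér needle centered at $y_0\in K$,

$$u(y)=\Big(\frac{\sin k\alpha}{k\sin\alpha}\Big)^{2\beta},\qquad\sin\alpha=\frac{\|y-y_0\|}{\operatorname{diam}K},\qquad k=\Big\lfloor\frac{\delta n_j}{2\beta}\Big\rfloor,$$

where $\|\cdot\|$ is the Euclidean norm of $\mathbb R^d$. For large $j$ it is a polynomial of degree at most $\delta n_j$. On $K$ it satisfies

$$0\le u\le1=u(y_0),\qquad u(y)\le C_\delta(1+n_j\|y-y_0\|)^{-2\beta}.\tag{4}$$

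For $y_0=x_j$ its blow-up has the form $U(\delta z)$, with $U$ continuous and $U(0)=1$.

(a) We first prove the case $k=1$, allowing degrees $n_j+\mathcal O(1)$. Let $u_j$ be the needle at $y_j=x_j+z_0/n_j$. By (4), $\limsup\|p_ju_j\|_K\le\|f\|_\infty$. Also $d(p_ju_j)(y_j)=dp_j(y_j)$. The definition of $H$ and Lemma 3 give

$$|\partial_vf(z_0)|\le(1+\delta)H_x(v)\|f\|_\infty,$$

and we let $\delta\to0$.

Now choose $W$ with $W(x)=v$. The polynomials $W^kp_j/n_j^k$ are bounded on $K$, have degree $n_j+\mathcal O(1)$, and have blow-up $\partial_v^kf$. The inequality for all $k$ follows by induction. So $f$ is entire and $|f(z+iv)|\le e^{H_x(v)}\|f\|_\infty$. The Paley–Wiener–Schwartz theorem places its spectrum in $G_x$.

(b) Take $\delta$ so small that the spectrum lies in the interior of $(1-\delta)G_x$. Each $\xi$ in the spectrum is a finite sum $\sum\lambda_l\,dq_l(x)/m_l$, where

$$q_l\in\mathbb P_{m_l},\quad\|q_l\|_K\le1,\quad dq_l(x)\ne0,\quad\lambda_l>0,\quad\sum\lambda_l<1-\delta.$$

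Consider one term and drop the index. Write $q=\cos\theta$ with $0\le\theta\le\pi$. Since $dq(x)\neq0$, we have $\sin\theta(x)>0$. With $k=\lfloor\lambda n_j\sin\theta(x)/m\rfloor$, the function

$$e^{ik\theta(x_j)}\Big(\cos k\theta-i\,\frac{\sin k\theta\,\sin\theta}{\sin\theta(x)}\Big)$$

is a complex polynomial of degree at most $\lambda n_j+m$. It is uniformly bounded on $K$ and has blow-up $\exp(i\lambda\,dq(x)\cdot z/m)$. The product over $l$ has blow-up $e^{i\xi\cdot z}$, and degree at most $(1-\delta)n_j$ for large $j$.

By Poisson summation, $f^L(z)=\sum_{\nu\in\mathbb Z^\beta}f(z+L\nu)$ is a finite combination of such exponentials. Taking real parts and multiplying by the needle at $x_j$, we obtain $p_j\in\mathbb P_{n_j}$ with blow-up $f^L(z)U(\delta z)$.

Both $p_j$ and $f_j$ decay as in (4). So, with $E=f^L\,U(\delta\,\cdot)-f$, the two errors in the statement have upper limits at most $\|E\|_\infty$ and $w(x)\|E\|_2^2$. As $L\to\infty$, $f^L\to f$ boundedly and locally uniformly. Both norms of $E$ are therefore small if $\delta$ is small and then $L$ is large. A diagonal choice finishes the proof. $\square$

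**Lemma 5.** $\displaystyle\int_\Omega|G_x|\,dx=(2\pi)^\beta\lim_{n\to\infty}\frac{N_n}{n^\beta}=\frac{(2\pi)^\beta\kappa}{\beta!}$.

**Proof.** Let $B_n(x)=\max\{p(x)^2:p\in\mathbb P_n,\ \int p^2d\mu\le1\}$. This is the sum of the squares of an orthonormal basis, so $\int B_n\,d\mu=N_n$.

By Lemma 2, $|p\circ\sigma|\ge\|p\|_K/2$ on a ball of radius $1/(Cn)$ in $Y$. Hence $\|p\|_K^2\le Cn^\beta\int p^2d\mu$, and $B_n\le Cn^\beta$ on $K$.

Fix $x\in\Omega'$. The extremal polynomials for $B_n(x)$, divided by $n^{\beta/2}$, are bounded on $K$. Any blow-up $f$ of them at $x$ satisfies $w(x)\|f\|_2^2\le1$, by Fatou's lemma. By Lemma 4(a) and the Cauchy–Schwarz inequality,

$$f(0)^2\le(2\pi)^{-\beta}|G_x|\,\|f\|_2^2.$$

Conversely, this inequality is nearly an equality when $\hat f$ is a smooth even function, supported inside $G_x$, that approximates the indicator of $G_x$. Lemma 4(b) applies to such $f$. Therefore

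$$n^{-\beta}B_n(x)\to\frac{|G_x|}{(2\pi)^\beta w(x)},$$

and we integrate against $\mu$ by dominated convergence. $\square$

### 2.3 The Least Number of Points

**Proposition 2.** Let $K$ be compact and semialgebraic of pure dimension $\beta\ge1$. Set $h=2\sqrt\varepsilon/n$ and $\mathcal I=\int_\Omega\Delta(G_x)\,dx$. Then

$$M(n,\varepsilon)\le(\mathcal I+o(1))\,h^{-\beta}\quad\text{as }\varepsilon\to0,\text{ uniformly in }n\ge1,\tag{5}$$

$$M^*(n,\varepsilon)\ge(\mathcal I-o(1))\,h^{-\beta}\quad\text{as }\varepsilon\to0\text{ and }n\to\infty.\tag{6}$$

In the latter limit, $M\sim M^*\sim\gamma_KN_n\,\varepsilon^{-\beta/2}$, where

$$\gamma_K=\frac{\int_\Omega\gamma(G_x)\,|G_x|\,dx}{\int_\Omega|G_x|\,dx}.\tag{7}$$

**Proof.** By Lemma 5, $0<\mathcal I<\infty$, and the last assertion follows from (5) and (6).

Fix $\eta\in(0,1)$. By Lemma 3 and Vitali's covering theorem, there are finitely many disjoint closed coordinate cubes $S_i\subset\Omega$ and bodies $G_i$ such that

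$$(1+\eta)^{-1}G_i\subset\operatorname{int}G_y,\qquad G_y\subset(1+\eta)G_i,\qquad y\in S_i,$$

and the rest of $K$ has measure less than $\eta$ for both $\mu$ and $\Delta(G_x)\,dx$. Then $\sum\Delta(G_i)|S_i|\to\mathcal I$ as $\eta\to0$.

*Proof of (5).* After normalizing the range of $p$ to $[-1,1]$, it is enough to achieve the following. Whenever $p\in\mathbb P_n$ and $\|p\|_K=p(y)=1$, some mesh point $a$ has $p(a)\ge1-2\varepsilon$.

Suppose $y\in S_i$, and put $Q(v)=-\partial_v^2p(y)/n^2\ge0$. As $k\to\infty$, the Chebyshev compositions $T_k(p)\in\mathbb P_{kn}$ have blow-up $\cos\sqrt{Q(z)}$ at $y$. Lemma 4(a), applied to second derivatives, shows that $Q\in\mathcal Q(G_y)$.

Fix, independently of $p$, a positive definite $Q_i\in\mathcal Q(G_i)$ and a $(1+2\eta)G_i$-covering $\Lambda_i$ of density at most $(1+2\eta)^{\beta+1}\Delta(G_i)$. The form $Q+\eta Q_i$ is positive definite and lies in $\mathcal Q((1+2\eta)G_i)$. So there is a point $a=y+hz\in h\Lambda_i$ with

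$$Q(z)+\eta Q_i(z)\le1.$$

In particular $|z|\le R$, with $R$ independent of $p$, $n$ and $\varepsilon$. By Taylor's formula and Lemma 2,

$$p(a)\ge1-2\varepsilon Q(z)-C\varepsilon^{3/2}|z|^3\ge1-2\varepsilon\big(Q(z)+\eta Q_i(z)\big)\ge1-2\varepsilon,$$

once $\varepsilon$ is below a threshold independent of $n$. We put into the mesh the points of $h\Lambda_i$ within distance $Rh$ of $S_i$. Their number is at most $\big((1+2\eta)^{\beta+1}\Delta(G_i)|S_i|+o(1)\big)h^{-\beta}$.

The remaining maxima, including those at boundary and singular points, lift to the compact set $Z=\sigma^{-1}(K\setminus\bigcup\operatorname{int}S_i)$. Its volume is less than $\eta$. We add to the mesh the image of a maximal $c_0h$-separated subset of $Z$.

Since $Y$ has no boundary, the gradient of $p\circ\sigma$ vanishes at a maximum. By Lemma 2, the loss within distance $c_0h$ is at most $C(c_0hn)^2$. This is at most $2\varepsilon$ for a constant $c_0$ independent of $\eta$. For small $h$, a volume count in a neighborhood of $Z$ shows that at most $C\eta h^{-\beta}$ points were added, with $C$ independent of $\eta$. Letting $\eta\to0$ proves (5).

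*Proof of (6).* Let $n_j\to\infty$ and $\varepsilon_j\to0$, and let $A_j$ satisfy (2) for these parameters. Fix $i$, put $G=(1+\eta)^{-1}G_i$, and fix a positive definite $Q_0\in\mathcal Q(G)$. The family

$$\mathcal R=(1-\eta)\mathcal Q(G)+\eta Q_0\subset\mathcal Q(G)$$

is compact and consists of positive definite forms. We claim that, for large $j$,

$$\text{for all }y\in S_i\text{ and }Q\in\mathcal R,\text{ some }a\in A_j\text{ in the chart has }Q(a-y)\le h_j^2.\tag{8}$$

Suppose that this fails along a subsequence, for $x_j\to x\in S_i$ and $Q_j\to Q\in\mathcal R$. Let $\chi$ be the Fourier transform of a smooth even probability density with small support, and put

$$f=\chi\cos\sqrt Q.$$

Since $|\operatorname{Im}\sqrt{Q(z+iv)}|\le\sqrt{Q(v)}$, the spectrum of $\cos\sqrt Q$ lies in $E_Q\subset G$. So $f$ is a Schwartz function with spectrum inside $G_x$. Moreover $f(0)=1$, $|f|<1$ elsewhere, and $-D^2f(0)-Q$ is positive definite.

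Apply Lemma 4(b) to $f$, obtaining $p_j$, and also to the functions $z_k\chi(z)$, whose gradients at $0$ form a basis. Subtract from $p_j$ a suitable combination of the latter polynomials, with coefficients tending to $0$, and divide by a number tending to $1$. In this way we get

$$p_j(x_j)=1,\qquad dp_j(x_j)=0,\qquad\|p_j-f_j\|_K\to0.$$

By the convergence of second derivatives, there is $\rho>0$ such that, for large $j$,

$$0<\tilde p_j(z)\le1-\tfrac12Q_j(z),\qquad|z|\le\rho.$$

On the rest of $K$, $|p_j|$ stays below a fixed number less than $1$. By (2), some $a\in A_j$ has $|p_j(a)|\ge1-2\varepsilon_j$. For large $j$ this forces $Q_j(a-x_j)\le4\varepsilon_j/n_j^2=h_j^2$, a contradiction. This proves (8).

The points used in (8) form a set $A_{ji}$ within distance $\mathcal O(h_j)$ of $S_i$. For large $j$, these sets are disjoint for different $i$. If $S_i$ has side $L$, then (8) shows that

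$$\sqrt{1-\eta}\;h_j^{-1}\,(A_{ji}+L\mathbb Z^\beta)$$

is a $G$-covering. Hence

$$\operatorname{card}(A_{ji})\ge(1-\eta)^{\beta/2}(1+\eta)^{-\beta}\Delta(G_i)\,|S_i|\,h_j^{-\beta}.$$

Sum over $i$ and let $\eta\to0$. $\square$

**Proposition 3.** Let $K$ be compact and semialgebraic of pure dimension two. Then (3) holds as $n\to\infty$ and $\varepsilon\to0$. We have $\gamma_K=2\pi/\sqrt{27}$ if and only if $G_x$ is an ellipse for every $x\in\Omega$. Moreover,

$$M(n,\varepsilon)\le\Big(\frac{\pi}{\sqrt{27}}+o(1)\Big)\frac{\kappa n^2}{\varepsilon}\quad\text{as }\varepsilon\to0,\text{ uniformly in }n\ge1.$$

**Proof.** Insert Proposition 1 into (7). The equality case follows because $\gamma(G_x)$ is continuous. Proposition 1 and Lemma 5 also give $\mathcal I\le4\pi\kappa/\sqrt{27}$, which we use in (5). $\square$

In the same way, $\gamma_K=\pi/4$ when $\beta=1$, and $1.32<\gamma_K<3.40$ when $\beta=3$.

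### 2.4 Sections of Disk, Sphere and Torus

**Proposition 4.** The equality $\gamma_K=2\pi/\sqrt{27}$ holds for the sphere, the disk and the triangle. It fails for the ring torus, and for every spherical cap or collar other than the entire sphere. For the square, $\gamma_K\le\sqrt3\,\pi^2/16=1.068\ldots$.

**Proof.** On the unit sphere, Bernstein's inequality along great circles shows that $G_x$ lies in the unit disk of the cotangent plane. The areas of these disks integrate to $4\pi^2$, which is the value in Lemma 5. By continuity, every $G_x$ is the whole disk.

For the disk and the triangle, pull polynomials back to the sphere by $y\mapsto(y_1,y_2)$ and $y\mapsto(y_1^2,y_2^2)$. We obtain disks of radius $1$ over a hemisphere, and of radius $2$ over an octant. In both cases their areas integrate to $2\pi^2$, and the same argument applies.

For the other sets we use the following remark. If $\ell$ is affine, $\|\ell\|_K\le1$, $|\ell(x)|<1$ and $\theta=\arccos\ell$, then $\pm d\theta(x)\in G_x$. Indeed, $dT_k(\ell)/k=-\sin k\theta\,d\theta$. This settles the points where $\theta/\pi$ is irrational. Lemma 3 then settles all points where $d\theta\ne0$.

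Let $K$ be a cap, a collar or a torus with vertical axis, and let $\ell$ be the height, normalized to have range $[-1,1]$. Each of these sets contains a circle $\Gamma(t)$, parametrized by angle and lying in no meridian plane, with $\ell(\Gamma(t))=\cos t$:

- For the colatitudes $[\omega_1,\omega_2]\ne[0,\pi]$, take a circle of spherical radius $(\omega_2-\omega_1)/2$ centered at colatitude $(\omega_1+\omega_2)/2$.
- For the torus with radii $R>r$, take the Villarceau circle $(r+R\sin t,\ \sqrt{R^2-r^2}\cos t,\ r\cos t)$.

At a generic point $x=\Gamma(t)$ with $0<t<\pi$, the velocity $v$ differs from its mirror image $v'$ in the meridian plane through $x$. Bernstein's inequality on $\Gamma$ and on its mirror image gives $H_x(v),H_x(v')\le1$. On the other hand, $d\theta(v)=d\theta(v')=1$. So $G_x$ has two different supporting lines at the point $d\theta(x)$, and it is not an ellipse.

On the square $[-1,1]^2$, use the coordinates $\theta_i=\arccos x_i$. By the remark, $G_x$ contains $\{|\xi_1|+|\xi_2|\le1\}$. Lemma 5 forces equality, and the parallelogram bound of Proposition 1 applies. $\square$

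Table 1 collects the resulting costs for the planar and surface sections. On the entire sphere, the upper bound alone can also be derived from the Dubiner distance argument of [7] and a thinnest covering.

**Table 1** The limit of $\varepsilon M(n,\varepsilon)/n^2$ as $n\to\infty$ and $\varepsilon\to0$.

| Section type | $\kappa$ | Limit | Count in [7] |
|---|---|---|---|
| disk, triangle | 1 | $\pi/\sqrt{27}=0.604\ldots$ | |
| square | 1 | in $[0.474,\ 0.535]$ | |
| planar annulus, sector, segment, lens, lune | 1 | in $[0.474,\ 0.605]$ | |
| entire sphere | 2 | $2\pi/\sqrt{27}=1.209\ldots$ | about 2 |
| spherical cap, collar, rectangle, lune | 2 | in $[0.949,\ 1.210]$ | |
| entire torus | 4 | in $[1.899,\ 2.419]$ | about 6.5 |
| toroidal cap, collar, slice, rectangle | 4 | in $[1.899,\ 2.419]$ | |

As an application, consider a product grid on the square that satisfies (1). Testing univariate polynomials shows that each factor satisfies (1) on the interval. By the case $\beta=1$, the grid has at least $(\pi^2/8-o(1))N_n/\varepsilon$ points, and $\pi^2/8=1.233\ldots$. So product grids on the square, Chebyshev grids included, are asymptotically larger than the minimal meshes of every planar set covered by Proposition 3.

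## 3 Conclusion

The estimate of [1] gives the error $\mathcal O(1/m)$ from $\mathcal O((mn)^\beta)$ points. Proposition 2 shows that, on every compact semialgebraic set of pure dimension $\beta\ge1$, the best worst-case error at this cost has exact order $1/m^2$ as $m,n\to\infty$. On surfaces, the shape of the set affects the asymptotic cost per degree of freedom by a factor of at most $4/\pi$, and the largest cost is exactly Kershner's covering density $2\pi/\sqrt{27}$.

These results are asymptotic, and the $o(1)$ terms depend on $K$. We do not claim that the lower constant in (3), or the constants for solids, are sharp. The exact values of $\gamma_K$ for caps, the torus and the square are not determined here. Formula (7) reduces them to planar covering problems.
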